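# SHARP ACTION–GAP LAWS FOR PROJECTED OT FLOW MATCHING

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting a straight optimal transport (OT) path onto a curved manifold leaves a midpoint velocity gap and an excess of kinetic action. For short transports on circle arcs and product spherical bands, the excess is known to equal $16/5$ times the squared gap, to leading order. We determine what remains of this law on arbitrary smooth manifolds of positive reach. For every ambient optimal coupling whose chords are short relative to the reach, the normalized excess is at least a constant times the $\alpha$-th power of the normalized paired gap. Here $\alpha=5/2$ for plane curves, $8/3$ for other hypersurfaces, $15/4$ for other curves, and $5$ in all remaining cases. A corresponding bound holds for the conditional field, where the intrinsic field is defined. If the coupling is also intrinsically optimal, the excess is at most linear in the paired gap. Explicit families of manifolds attain all five exponents, both for point masses and for smooth densities. For long chords inside the reach tube, we prove a lower bound that survives conditional averaging. We also give helices whose relative gap is nearly one half while their relative excess tends to zero.

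## 1 Introduction

OT flow matching interpolates linearly between optimally paired endpoints (Pooladian et al., 2023; Tong et al., 2024). When the endpoints lie on a manifold, nearest-point projection returns the interpolant to it. Anonymous (2026) computes the resulting discrepancy from intrinsic transport on short circle arcs and product spherical bands. With $B$ the midpoint field gap, Corollary 3 of that paper gives

$$\mathcal A_{\rm proj}-W_{\mathcal M}^2=\tfrac{16}{5}B^2+\text{higher-order terms}.\tag{1}$$

The proof uses a shared optimal coupling, coincident midpoints, and the fact that a projected point identifies its pair. There is an extension to coordinatewise torus transports, and general manifolds are left open. We find the best power laws that can replace Eq. (1) under a reach bound.

**Does small excess action force a small gap?** For short chords it does, with no assumption on densities and no shared coupling. When dimension and codimension both exceed one, the normalized gap is bounded by the fifth root of the normalized excess. Curves and hypersurfaces obey stronger bounds. The square root suggested by Eq. (1) fails in every dimension and codimension.

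**Are these exponents attained?** All of them are, even when the three properties behind Eq. (1) hold. The extreme example is a surface in $\mathbb R^4$ that spirals around the chord. The projected chord is almost a geodesic, and the winding keeps its speed almost constant outside two thin end layers.

**What happens to long chords?** Inside the reach tube, a lower bound persists with a factor equal to the reach divided by the chord length. A helix shows that this factor is necessary.

## 2 Related work

**Projected paths in flow matching.** The closest work is Anonymous (2026), from which we take the gap and the projected action. That paper also expands the paired gap on a $C^5$ manifold, with a remainder depending on higher derivatives. Our constants are absolute. Riemannian flow matching uses intrinsic interpolants (Chen & Lipman, 2024). Cai et al. (2026) train on projected chords with an OT coupling in a spectral embedding. They bound the effect of projection jumps and use non-crossing for intrinsically optimal geodesics. We need non-crossing for projected ambient chords, which we prove.

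**Projection-based interpolation.** Grohs et al. (2019) give upper bounds on the Sobolev error of projected interpolants. Their Proposition 15 compares excess Dirichlet energy with squared $H^1$ distance, and Eq. (8) below is its one-dimensional form. We know of no earlier lower bound on the excess in terms of the midpoint gap for general manifolds.

**Reach and transport regularity.** Appendix A states the facts about reach that we use (Federer, 1959; Aamari et al., 2019; Boissonnat et al., 2019; Leobacher & Steinicke, 2021). The passage from pairs to fields follows the Monge–Mather shortening argument (Villani, 2009, Chapter 8).

## 3 Gaps and excess action

Let $\mathcal M\subset\mathbb R^{m+k}$ be a smooth, connected $m$-dimensional submanifold without boundary, closed as a subset, with reach at least $\tau$. Write $\pi$ for nearest-point projection, $P_p$ for the tangent projector, and $d_{\mathcal M}$ for intrinsic distance.

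Let $\mu_0\ne\mu_1$ be compactly supported laws on $\mathcal M$, with ambient and intrinsic quadratic Wasserstein distances $W_E$ and $W_{\mathcal M}$. Expectations refer to an ambient optimal coupling $\zeta$. For a pair $(x_0,x_1)$, set

$$\Delta=x_1-x_0,\qquad c_t=x_0+t\Delta,\qquad p_t=\pi(c_t),\qquad p=p_{1/2}.$$

Let $\gamma$ be the constant-speed minimizing geodesic between the endpoints. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. We call $\zeta$ *short* if $|\Delta|\le\kappa_0\tau$ on its support, for a sufficiently small absolute constant $\kappa_0>0$.

**Excess action.** The projected law moves with conditional velocity $\mathbb E[\dot p_t\mid p_t]$. Its excess action is

$$\mathcal X=\mathcal A_{\rm proj}-W_{\mathcal M}^2,\qquad \mathcal A_{\rm proj}=\int_0^1\mathbb E\big|\mathbb E[\dot p_t\mid p_t]\big|^2dt.$$

**Paired and field gaps.** The paired gap is $G=|P_p(\Delta-\dot\gamma_{1/2})|$. For the field gap, fix an intrinsic optimal coupling $\zeta'$. Let $\Sigma$ be the set of midpoints of minimizing geodesics between pairs in its support. Their velocities define a single-valued continuous field $w$ on $\Sigma$, by non-crossing (Villani, 2009, Chapter 8). With $u=\mathbb E[\Delta\mid c_{1/2}]$, put

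$$\mathcal G^2=\mathbb E G^2,\qquad B^2=\mathbb E\big[\mathbf 1_{p\in\Sigma}\,|P_pu-w(p)|^2\big],\qquad \Lambda=\frac{\sqrt{\mathbb E|\Delta|^6}}{\tau^2}.$$

A short transport is *common* if $\zeta=\zeta'$ and $p=\gamma_{1/2}$ almost surely. The identification in Theorem 1 then gives $B=\mathcal G$. The scale $\Lambda$ normalizes both errors. On the circle arcs and bands of Anonymous (2026), $B\approx\Lambda/24$ and $\mathcal X\approx\Lambda^2/180$.

## 4 Sharp laws and the role of codimension

Define $\alpha=\alpha(m,k)$ as follows.

| | Codimension $k=1$ | Codimension $k\ge2$ |
|---|---|---|
| Dimension $m=1$ | $5/2$ | $15/4$ |
| Dimension $m\ge2$ | $8/3$ | $5$ |

### 4.1 A lower bound for every short transport

**Theorem 1 (Action–gap laws).** *Let $\zeta$ be short. For every $0<t<1$, the point $p_t$ identifies its pair in the support of $\zeta$. Moreover, $\mathcal G\lesssim\Lambda$ and*

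$$\frac{\mathcal X}{\Lambda^2}\gtrsim\Big(\frac{\mathcal G}{\Lambda}\Big)^{\alpha},\qquad \frac{\mathcal X}{\Lambda^2}\gtrsim\min\Big\{\Big(\frac B\Lambda\Big)^{\alpha},\Big(\frac B\Lambda\Big)^{2}\Big\}.\tag{2}$$

*If $\zeta$ is also intrinsically optimal, then*

$$\frac{\mathcal X}{\Lambda^2}\lesssim\frac{\mathcal G}{\Lambda}.\tag{3}$$

A projected chord starts no faster than the chord, and the reach limits how quickly it can attain geodesic speed. The action lost during this delay gives the exponent $5$. On a curve, the gap has no transverse component, which gives $15/4$. On a hypersurface, angular momentum about the chord is almost conserved. The signed distance to the manifold then satisfies a coercive scalar equation, which gives $8/3$ and $5/2$. Appendix B contains the proof.

### 4.2 Manifolds that attain each exponent

**Theorem 2 (Sharpness).** *Fix $m,k\ge1$, $\tau>0$, $0<\ell<\kappa_0\tau$ and $0<\beta\le\beta_0$, where $\beta_0$ is an absolute constant. There is a compact $\mathcal M\subset\mathbb R^{m+k}$ of dimension $m$ and reach at least $\tau$, with two points at ambient distance $\ell$, whose point masses form a common transport satisfying*

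$$B\asymp\mathcal G\asymp\beta\Lambda,\qquad \mathcal X\asymp\beta^{\alpha}\Lambda^2.\tag{4}$$

*A second such example has $B\asymp\mathcal G\asymp\beta\Lambda$ and $\mathcal X\asymp\beta\Lambda^2$. On both manifolds, the same orders are attained by short transports between smooth densities. Those transports are not asserted to be common.*

Hence $\mathcal X/B^2$ takes arbitrarily small and arbitrarily large values among common transports, at every fixed short distance.

The constructions rest on one calculation. When the axis is projected onto a graph $(s,U(s))$, its speed is multiplied by $1-Q[U]$ to leading order, where

$$Q[U]=\tfrac12|U'|^2+U\cdot U''.\tag{5}$$

In two normal dimensions, the spiral $U(s)=(1-s^2)^{1-i\sqrt2}$ has constant $Q[U]$ and vanishes at $s=\pm1$. Its curvature is unbounded at the ends. Truncating it to respect the reach costs the same order of action as the delay in Theorem 1. Appendix C builds the examples.

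The failure of Eq. (1) does not require unbounded higher derivatives.

**Corollary 3 (Uniformly smooth examples).** *Fix $m,k\ge2$, $\tau$ and $0<\ell<\kappa_0\tau$. There are graphs indexed by $\beta\in(0,\beta_0]$, with reach at least $\tau$ and derivatives of each order bounded uniformly in $\beta$, carrying common point-mass transports of length $\ell$ with $B\asymp\beta\Lambda$ and $\mathcal X\lesssim\beta^4\Lambda^2$.*

### 4.3 Long chords and conditional averaging

The next bound requires neither short chords nor pair identification.

**Theorem 4 (Long chords).** *Suppose every chord in the support of $\zeta$ has length at most $\ell$ and stays at distance less than $\tau$ from $\mathcal M$. Then*

$$\frac{\mathcal X}{W_{\mathcal M}^2}\ge\frac{\tau}{4\sqrt2\,\ell}\Big(1-\frac{W_E}{W_{\mathcal M}}\Big)^{5/2}.\tag{6}$$

*For each $0<\theta<1$ and all large $\ell$, there is such a point-mass transport on a closed curve in $\mathbb R^3$, with $\tau=1$ and $p=\gamma_{1/2}$. As $\ell\to\infty$, these satisfy*

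$$\frac{B}{W_{\mathcal M}}\to\frac{\theta^2}{1+\theta^2},\qquad \frac{W_E}{W_{\mathcal M}}\to\frac1{\sqrt{1+\theta^2}},\qquad \frac{\mathcal X}{W_{\mathcal M}^2}\le\frac{C_\theta}{\ell}.$$

Conditional averaging can only lower the initial speed, so it cannot remove the delay. The example projects the axis of a helix onto the helix. Appendix D proves both claims.

## 5 Implications and scope

For short transports, excess action certifies the midpoint gap on every manifold of positive reach, and Theorems 1 and 2 give the exact strength of the certificate. When dimension and codimension exceed one, a tenfold improvement in the guaranteed gap requires, up to constants, a $10^5$-fold reduction in the excess. For common transports with $B\asymp\Lambda$, the two bounds meet and recover $\mathcal X\asymp B^2$.

These are worst-case laws under a reach bound. The extremal manifolds vary with $\beta$ and $\ell$, so they are consistent with short-distance expansions on a fixed smooth manifold. We do not determine optimal constants. The results concern exact target fields with both endpoint laws on the manifold.

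## A Standard facts about reach

**(R1)** Reach at least $\tau$ is equivalent to $|(I-P_x)(y-x)|\le|y-x|^2/(2\tau)$ for all $x,y\in\mathcal M$ (Federer, 1959, Theorem 4.18). In particular, $\pi(x+n)=x$ for normal vectors with $|n|<\tau$.

**(R2)** The second fundamental form has norm at most $1/\tau$. Thus $\|\frac d{dt}P_{x_t}\|\le|\dot x_t|/\tau$ along curves in $\mathcal M$.

**(R3)** If $|x-y|<2\tau$, then $d_{\mathcal M}(x,y)\le2\tau\arcsin(|x-y|/2\tau)$ (Boissonnat et al., 2019). With (R2), this gives $\|P_x-P_y\|\le2|x-y|/\tau$.

**(R4)** For a normal vector $n$ at $x$ with $|n|<\tau$, we have $D\pi(x+n)=(I-S_n)^{-1}P_x$. The shape operator satisfies $\|S_n\|\le|n|/\tau$ (Leobacher & Steinicke, 2021).

**(R5)** Sectional curvatures lie in $[-2\tau^{-2},\tau^{-2}]$, and the injectivity radius is at least $\pi\tau$ (see Aamari et al., 2019). By Hessian comparison, $d_{\mathcal M}^2(x,\cdot)$ is smooth on the intrinsic ball of radius $\tau$ about $x$, with Hessian between $0$ and $4$.

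## B Proof of the action–gap laws

### B.1 A speed limit near the endpoint

**Lemma 5.** *If $x\in\mathcal M$, $|e|=1$ and $0\le s<\tau$, then $|D\pi(x+se)e|\le(1-s^2/\tau^2)^{-1}$.*

*Proof.* Scale to $\tau=1$. The claim is clear if $x+se\in\mathcal M$. Otherwise write $x+se=y+r\nu$, with $y$ its projection, $\nu$ a unit normal and $0<r\le s$. Put $a=|\langle\nu,e\rangle|$ and $b=\sqrt{1-a^2}$. By (R1),

$$1\le|y+\nu-x|^2=|(1-r)\nu+se|^2\le(1-r+sa)^2+s^2b^2.$$

Cauchy–Schwarz gives

$$(1-s^2)b+sa\le\sqrt{(1-s^2)b^2+a^2}=\sqrt{1-s^2b^2}.$$

Hence $1-r\ge(1-s^2)b$. By (R4), $|D\pi(x+se)e|\le b/(1-r)$. ∎

### B.2 Estimates for one pair

For a pair, put $d=d_{\mathcal M}(x_0,x_1)$ and $E=\int_0^1|\dot p_t|^2dt-d^2$.

**Proposition 6.** *Suppose $|\Delta|=1$ and $\tau=1/\kappa$ with $\kappa\le\kappa_0$. Put $\varepsilon=E/\kappa^4$. Then*

$$\varepsilon\lesssim G/\kappa^2\lesssim\min\{1,\varepsilon^{1/\alpha}\}.$$

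The proof occupies this subsection and the next. In both, $p$ denotes the whole curve $p_t$, and $\|\cdot\|_q$ is the $L^q(0,1)$ norm. Set

$$\sigma=\gamma-c,\qquad \xi=p-\gamma,\qquad Y^2=\|\dot\sigma\|_2^2=d^2-1.$$

Both $\sigma$ and $\xi$ vanish at the endpoints. Facts (R2)–(R4) give

$$\begin{gathered}|c-p|\le|\sigma|\le Y\le\kappa,\qquad |\xi|\le2|\sigma|,\qquad d-1\ge Y^2/3,\\ |\dot\sigma|,\ |\ddot\sigma|\le2\kappa,\qquad|\dot p|\le2,\qquad\|P_p-P_\gamma\|\le2\kappa|\xi|.\end{gathered}\tag{7}$$

Integration by parts gives $E=\|\dot\xi\|_2^2-2\int\langle\ddot\gamma,\xi\rangle$. Since $\ddot\gamma$ is normal, (R1) bounds $|\langle\ddot\gamma,\xi\rangle|$ by $\kappa^2|\xi|^2$. Therefore

$$\|\xi\|_\infty^2\le\|\dot\xi\|_2^2\asymp E.\tag{8}$$

**The initial delay.** Since $\int|\dot p|\ge d$, we have $E\ge\int(|\dot p|-d)^2$. For $t\le Y/(4\kappa)$, Lemma 5 gives $|\dot p|\le1+Y^2/8$, and hence $d-|\dot p|\ge Y^2/5$. Thus

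$$E\ge\frac{Y^5}{100\kappa},\qquad\text{so}\qquad Y/\kappa\lesssim\varepsilon^{1/5}.\tag{9}$$

**The exponent $5$.** The field $P_\gamma\dot\sigma$ has derivative $\dot P_\gamma\dot\sigma$ and mean $-\int\dot P_\gamma\sigma$. Its total variation and the norm of its mean are each at most $2\kappa Y$. By (7),

$$|P_p\dot\sigma|\le|P_\gamma\dot\sigma|+4\kappa|\sigma||\dot\sigma|\lesssim\kappa Y\tag{10}$$

at every time. At the midpoint, this gives $G/\kappa^2\lesssim\min\{1,\varepsilon^{1/5}\}$.

**The upper bound on the excess.** Decompose

$$\dot\xi=(\dot p-P_p\Delta)-P_p\dot\sigma-(I-P_p)\dot\gamma.$$

The three terms are $O(\kappa Y)$ by (R4), (10) and (7). Hence $E\lesssim\kappa^2Y^2$. At the midpoint,

$$G\ge|P_p\dot\gamma|-1\ge d(1-16\kappa^2Y^2)-1\ge Y^2/4.$$

It follows that $E\lesssim\kappa^2G$.

**Curves.** Let $M=\|\dot\sigma\|_\infty$. By (7), $|\dot\sigma|\ge M/2$ on an interval of length $M/(4\kappa)$. Therefore

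$$M^3\lesssim\kappa Y^2,\qquad M^5\lesssim\kappa\|\dot\sigma\|_4^4.\tag{11}$$

If $m=1$, expanding $|\dot\gamma-\dot\sigma|^2=1$ gives

$$|P_\gamma\dot\sigma|=\frac{|\langle\dot\gamma,\dot\sigma\rangle|}{d}=\frac{Y^2+|\dot\sigma|^2}{2d}.$$

The first inequality in (10) now gives $G\lesssim M^2$. By (9) and (11), $G/\kappa^2\lesssim(Y/\kappa)^{4/3}\lesssim\varepsilon^{4/15}$.

### B.3 Hypersurfaces

Let $k=1$, and choose a smooth unit normal $\nu$ along $p$. Write $c=p+r\nu$, so that $r(0)=r(1)=0$. Differentiation gives

$$\Delta=\dot p+r\dot\nu+\dot r\nu,\qquad\dot r=\langle\Delta,\nu\rangle,\qquad\ddot r=\langle\Delta,\dot\nu\rangle,\qquad|\dot\nu|\le2\kappa.$$

The gap vector is

$$g=-P_p\dot\sigma=r\dot\nu+P_p\dot\xi.\tag{12}$$

**Angular momentum.** By (7) and (8),

$$\langle\nu,\dot\sigma\rangle=-\dot r+O(\kappa\sqrt E),\qquad P_p\ddot\gamma=O(\kappa^2\sqrt E).$$

Since $P_p\dot P_p=-\dot\nu\nu^{\top}$, we obtain

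$$P_p\dot g=\langle\nu,\dot\sigma\rangle\dot\nu-P_p\ddot\gamma=-\dot r\dot\nu+O(\kappa^2\sqrt E).\tag{13}$$

The terms $r\dot r\dot\nu$ cancel when we differentiate $rg$:

$$P_p\tfrac d{dt}(rg)=\dot r\,P_p\dot\xi+O(\kappa^2|r|\sqrt E).$$

A tangent field $V$ satisfies $\big|\frac d{dt}|V|\big|\le|P_p\dot V|$ almost everywhere. Using $r(0)=0$ and $|r|\le\|\dot r\|_2$, we get $|r||g|\lesssim\|\dot r\|_2\sqrt E$. Taking the inner product of (12) with $g$ yields

$$|g|^2\le C\kappa\|\dot r\|_2\sqrt E+|g||\dot\xi|.\tag{14}$$

Both $|g|$ and $|\dot r|$ are at most one, so $\big\||g|^2\big\|_2\lesssim\sqrt E$. Because $|\dot\sigma|^2=|g|^2+\langle\nu,\dot\sigma\rangle^2$,

$$\big\||\dot\sigma|^2-\dot r^2\big\|_2\lesssim\sqrt E.\tag{15}$$

**A coercive scalar equation.** We have

$$\langle\dot p,\Delta\rangle=1-\dot r^2-r\ddot r,\qquad\langle\dot\gamma,\Delta\rangle=1+\tfrac12(Y^2-|\dot\sigma|^2).$$

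Subtracting gives

$$f:=r\ddot r+\tfrac12(\dot r^2+Y^2)=-\langle\dot\xi,\Delta\rangle+\tfrac12(|\dot\sigma|^2-\dot r^2).$$

Thus $\|f\|_2\lesssim\sqrt E$. We now integrate by parts, as in the usual proof of $\int\dot r^4\le9\int r^2\ddot r^2$:

$$\int r\ddot r\,(Y^2+3\dot r^2)=-\int\dot r^2(Y^2+\dot r^2).$$

Consequently,

$$\int f\,(Y^2+3\dot r^2)=\frac12\int(Y^2+\dot r^2)^2.$$

Cauchy–Schwarz gives $\|Y^2+\dot r^2\|_2\le6\|f\|_2$. With (15),

$$\|\dot r\|_4+\|\dot\sigma\|_4\lesssim E^{1/4}.\tag{16}$$

**The exponent $5/2$.** For a plane curve, (11) and (16) give $M^5\lesssim\kappa E$. Since $G\lesssim M^2$, we obtain $G/\kappa^2\lesssim\varepsilon^{2/5}$.

**The exponent $8/3$.** By (9) and (10), we may assume $0<\lambda:=\varepsilon^{1/8}\le1$. Then $\|\dot r\|_2\lesssim\kappa\lambda^2$ and $\|\dot\xi\|_2\lesssim\kappa^2\lambda^4$. Inequality (14) implies

$$|g|\le C\kappa^2\lambda^3+|\dot\xi|.$$

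Take the interval of length $\lambda^2$ centered at $1/2$. By Cauchy–Schwarz, the mean of $|g|$ on it is $O(\kappa^2\lambda^3)$. By (13), its oscillation there is at most

$$2\kappa\lambda\|\dot r\|_2+C\kappa^2\sqrt E\lesssim\kappa^2\lambda^3.$$

Hence $G/\kappa^2\lesssim\varepsilon^{3/8}$, which completes Proposition 6. ∎

### B.4 From pairs to fields

**Identification.** Suppose pairs $(x_0,x_1)$ and $(y_0,y_1)$ in the support of $\zeta$ have the same projected point $q$ at a time $t\in(0,1)$. Put

$$V_0=(1-t)(x_0-y_0),\qquad V_1=t(x_1-y_1).$$

Their sum is normal at $q$, and ambient optimality gives $\langle V_0,V_1\rangle\ge0$. All four endpoints lie within $2\kappa_0\tau$ of $q$. By (R1) and (R3),

$$|(I-P_q)V_i|\le6\kappa_0|V_i|\le|V_i|/2.$$

Therefore

$$|V_0|^2+|V_1|^2\le|V_0+V_1|^2\le\tfrac12(|V_0|^2+|V_1|^2),$$

and the pairs coincide. In particular, $u=\Delta$ and $\mathcal A_{\rm proj}=\mathbb E[d^2+E]$.

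**The paired gap.** Choose continuous Kantorovich potentials with $\varphi_0(x)+\varphi_1(y)\le d_{\mathcal M}^2(x,y)$, with equality on the support of $\zeta'$. Define the slack $S=d^2-\varphi_0(x_0)-\varphi_1(x_1)\ge0$. Then

$$\mathcal X=\mathbb E[E+S].$$

With $a=|\Delta|^3/\tau^2$, Proposition 6 rescales to

$$G\lesssim a,\qquad G^2\lesssim a^{2-4/\alpha}E^{2/\alpha},\qquad E\lesssim aG.$$

Thus $\mathcal G\lesssim\Lambda$, and Hölder's inequality gives the first bound in (2). If $\zeta$ is intrinsically optimal, then $\mathbb ES=0$, and Cauchy–Schwarz gives (3).

**The field gap.** Suppose $p=p_{1/2}\in\Sigma$ is a geodesic midpoint of a pair $(y_0,y_1)$ in the support of $\zeta'$. Write $w=w(p)$ and $v=\nabla d_{\mathcal M}^2(x_0,\cdot)(p)$. The function

$$F=2d_{\mathcal M}^2(x_0,\cdot)+2d_{\mathcal M}^2(\cdot,y_1)$$

is everywhere at least $d_{\mathcal M}^2(x_0,y_1)$. We claim that

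$$d_{\mathcal M}^2(x_0,y_1)\le F(p)-|v-w|^2/36.\tag{17}$$

If $|w|\le2|v|$, all relevant points lie within $O(\kappa_0\tau)$ of $p$. We have $\nabla F(p)=2(v-w)$, and (R5) bounds the Hessian of $F$ by $16$. One gradient step therefore lowers $F$ by at least $|v-w|^2/8$.

If $|w|>2|v|$, the triangle inequality gives $d_{\mathcal M}^2(x_0,y_1)\le F(p)-(|w|-|v|)^2/4$. Also $|v-w|\le3(|w|-|v|)$. This proves (17).

Use duality, then (17) together with $d_{\mathcal M}^2(y_0,x_1)\le2d_{\mathcal M}^2(y_0,p)+2d_{\mathcal M}^2(p,x_1)$:

$$\begin{aligned}d^2-S&\le d_{\mathcal M}^2(x_0,y_1)+d_{\mathcal M}^2(y_0,x_1)-d_{\mathcal M}^2(y_0,y_1)\\&\le2d_{\mathcal M}^2(x_0,p)+2d_{\mathcal M}^2(p,x_1)-|v-w|^2/36\\&\le d^2+E-|v-w|^2/36.\end{aligned}$$

The gradient of $d_{\mathcal M}^2(x_0,\cdot)$ equals $\dot\gamma_{1/2}$ at $\gamma_{1/2}$. By (R2) and (R5), it is an $O(1)$-Lipschitz map into the ambient space near that point. The scale-invariant bound (8) gives $|v-\dot\gamma_{1/2}|\lesssim\sqrt E$. Hence

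$$|P_p\Delta-w|\le G+C\sqrt{E+S}.$$

It follows that $B\le\mathcal G+C\sqrt{\mathcal X}$. This gives the second bound in (2) and completes Theorem 1. ∎

## C Extremal constructions

### C.1 Graphs with a prescribed projected chord

We use the chord from $(-1,0)$ to $(1,0)$ and graphs of bounded smooth maps $F$ with bounded gradient and $\|D^2F\|\lesssim\kappa$. By Taylor's theorem and (R1), their reach is at least $1/(C_0\kappa)$ for an absolute $C_0$. Choosing $\kappa=\ell/(2C_0\tau)$ and dilating gives the required $\ell$ and $\tau$. Before dilation, $\Lambda\asymp\kappa^2$.

**Dimension and compactness.** Adding variables on which $F$ does not depend increases $m$. Adding zero components increases $k$. Neither changes the projected chord or the geodesic.

A sufficiently wide cutoff makes $F$ compactly supported and at most doubles its Hessian bound, which we absorb into $C_0$. Insert this graph into the flat disc of a large dilate of a smooth compact hypersurface in $\mathbb R^{m+1}$ containing such a disc. Inequality (R1) holds for two points of the graph and for two unmodified points. All other pairs are at least $2\tau$ apart, where it is automatic. These operations leave an arbitrarily large neighborhood of the chord unchanged, so we calculate on the original graph.

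Let $U$ be smooth and supported in $[-1,1]$, with $|U''|\lesssim\kappa$. Put $\Gamma(s)=(s,U(s))$, and let $L$ be its length over $[-1,1]$.

**Lemma 7.** *Suppose a graph $\mathcal M$ as above contains $\Gamma$, and $(-U\cdot U',U)$ is normal to $\mathcal M$ along $\Gamma$. Suppose an orthogonal symmetry of $\mathcal M$ sends $\Gamma(s)$ to $\Gamma(-s)$ and fixes no point of $\mathcal M$ except $\Gamma(0)$. Let $K$ bound the geodesic curvature of $\Gamma$. Then $p_{1/2}=\gamma_{1/2}=\Gamma(0)$, and for every constant $q$,*

$$E\lesssim\int_{-1}^1\big\{(Q[U]-q)^2+|U'|^8+|U\cdot U''|^4\big\}\,ds+K^2,\tag{18}$$

$$\dot\gamma_{1/2}=L\,\Gamma'(0)/|\Gamma'(0)|+O(K).\tag{19}$$

*Proof.* The map $s\mapsto s+U\cdot U'$ is a diffeomorphism of $[-1,1]$ with derivative $1+O(\kappa^2)$. By (R1), the chord point with this coordinate projects to $\Gamma(s)$. The projected speed is therefore

$$\frac{2\sqrt{1+|U'|^2}}{1+|U'|^2+U\cdot U''}=2-2Q[U]+O(|U'|^4+|U\cdot U''|^2).\tag{20}$$

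Its variance in time is $\int|\dot p_t|^2dt-L^2$, which is bounded by a multiple of the integral in (18).

Let $\tilde\gamma$ parametrize $\Gamma$ at constant speed on $[0,1]$, and put $\eta=\gamma-\tilde\gamma$. The tangent part of $\ddot{\tilde\gamma}$ is $O(K)$, and its normal part is $O(\kappa)$. By (R1),

$$0\le L^2-d^2=-\|\dot\eta\|_2^2+2\int\langle\ddot{\tilde\gamma},\eta\rangle\le-\tfrac12\|\dot\eta\|_2^2+CK\|\dot\eta\|_2.$$

Thus $\|\dot\eta\|_2\lesssim K$ and $L^2-d^2\lesssim K^2$, proving (18).

The projection and the minimizing geodesic are unique, so the symmetry fixes both midpoints. Finally, $P_\gamma\dot\eta$ and its derivative $\dot P_\gamma\dot\eta-P_\gamma\ddot{\tilde\gamma}$ both have $L^1$ norm $O(K)$. Hence $P_\gamma\dot\eta=O(K)$ uniformly. At the midpoint $\dot\eta$ is tangent, which proves (19). ∎

**Curves.** If $\mathcal M$ is the graph of $U$, normality is automatic and $K=0$. Under the symmetry hypothesis,

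$$G=L-\frac2{\sqrt{1+|U'(0)|^2}}\asymp|U'(0)|^2+\int|U'|^2.\tag{21}$$

**Surfaces.** Write $U=(z,n)$, with $z$ odd and scalar and $n$ even. Suppose $N$ is smooth, odd and supported in $[-1,1]$, with $|N'|\lesssim\kappa$. Put $H=(1,N)$, and suppose $H\cdot U=0$. Take the graph of

$$F(s,y)=n(s)+\frac12\int_{s-y+z(s)}^{s+y-z(s)}N(a)\,da.$$

Then $\|D^2F\|\lesssim\kappa$. The identity $F(-s,-y)=F(s,y)$ supplies the symmetry. The graph contains $\Gamma$, and its tangent plane there is spanned by $\Gamma'$ and $(0,H)$. Both vectors are orthogonal to $(-U\cdot U',U)$, so Lemma 7 applies.

Orthogonalizing $(0,H)$ against $\Gamma'$ and pairing with $\Gamma''$ shows that we may take

$$K\lesssim\sup\big\{|H\cdot U''|+|H\cdot U'|\,|U'|\,|U''|\big\}.\tag{22}$$

Since $DF(0)=0$, the midpoint tangent plane contains $\Delta$. Equation (19) gives

$$G=2|z'(0)|+O(K+\sup|U'|^2).\tag{23}$$

### C.2 The five families

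For $j=1,2,3$, fix an even smooth cutoff $0\le\chi_j\le1$, equal to one for $|s|\le j/4$ and supported in $|s|<(j+1)/4$. Put

$$Z=s\chi_1,\qquad\rho=(1-s^2)/2.$$

Let $e_a=e(\rho/a)$, where $e$ is smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. Thus $e_a$ removes end layers of width $O(a)$. In polar form, $\Psi=Re^{i\vartheta}$ satisfies

$$Q[\Psi]=\tfrac12R'^2+RR''-\tfrac12R^2\vartheta'^2,\qquad\Psi''=\Big(R''-R\vartheta'^2+i\frac{(R^2\vartheta')'}R\Big)e^{i\vartheta}.\tag{24}$$

Throughout, $\vartheta(0)=0$, and $\lambda>0$ is below a small absolute constant.

**A plane curve: exponent $5/2$.** Take the odd function $U=\kappa\lambda^2Z(s/\lambda)$. Equations (18) and (21) give

$$G\asymp\kappa^2\lambda^2,\qquad E\lesssim\kappa^4\lambda^5.$$

**A surface in $\mathbb R^3$: exponent $8/3$.** Set

$$R=\kappa\lambda^2(\lambda+s^2)\chi_2,\qquad\vartheta'=\frac{\kappa\lambda^2\chi_1}{(\lambda+s^2)^2},$$

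$$U=R(\sin\vartheta,\cos\vartheta),\qquad N=-\chi_3\tan\vartheta.$$

Then $|\vartheta'|\le\kappa$, $H\cdot U=0$ and $R^2\vartheta'=\kappa^3\lambda^6\chi_1$. On the support of $\chi_1'$ we have $R\asymp\kappa\lambda^2$. By (24), the angular component of $U''$ is $O(\kappa^2\lambda^4)$, and

$$|U|+|U'|+|U''|\lesssim\kappa\lambda^2.$$

On the support of $U$, the vector $H$ points in the angular direction. Thus (22) gives $K\lesssim\kappa^2\lambda^4$. Since $z'(0)=\kappa^2\lambda^3$, Eqs. (18) and (23) give

$$G\asymp\kappa^2\lambda^3,\qquad E\lesssim\kappa^4\lambda^8.$$

**A space curve: exponent $15/4$.** On $(-1,1)$, let

$$\omega=\sqrt{s^2+\lambda^4},\qquad R=\rho(1+\omega),\qquad V=A+R'^2+2RR''.$$

Direct differentiation gives

$$0<\omega''\le\omega''(0)=\lambda^{-2},\qquad\int\omega''\le2,\qquad|\omega'''|\le3\lambda^{-2}\omega''.$$

Also $R''=\rho\omega''+O(1)$, and $\omega''=O(1)$ for $|s|\ge1/2$. For a large absolute constant $A$, it follows that $V\asymp1+\omega''$ and $|V'|\lesssim\lambda^{-2}V$.

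Define $\vartheta$ by $R\vartheta'=\sqrt V$, and put $\Psi=Re^{i\vartheta}$. By (24),

$$Q[\Psi]=-A/2,\qquad|\Psi'|^2\asymp1+\omega'',\qquad|\Psi''|\lesssim\lambda^{-3}+\rho^{-1}.$$

Take $U=\kappa\lambda^3e_{\lambda^3}\Psi$, which has the symmetry $U(-s)=\overline{U(s)}$. Since $|\Psi|\lesssim\rho$ and $\Psi\cdot\Psi''=-(A+|\Psi'|^2)/2$, we obtain

$$|U''|\lesssim\kappa,\qquad|U'|^2+|U\cdot U''|\lesssim\kappa^2\lambda^6(1+\omega'').$$

The function $Q[U]$ is constant outside end layers of width $O(\lambda^3)$. Moreover, $\int(1+\omega'')^4\lesssim\lambda^{-6}$. Equations (18) and (21) give

$$G\asymp\kappa^2\lambda^4,\qquad E\lesssim\kappa^4\lambda^{15}+\kappa^8\lambda^{18}\lesssim\kappa^4\lambda^{15}.$$

**A surface in $\mathbb R^4$: exponent $5$.** On $(-1,1)$, define $\Psi=\rho e^{i\vartheta}$ by

$$\rho\vartheta'=s\sqrt{2+\kappa^2\frac{2Q[Z]-1}{s^2}}.$$

The fraction vanishes near zero and is smooth on $[-1,1]$. For small $\kappa$, the phase $\vartheta$ is therefore smooth and even. Equation (24) gives

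$$Q[(\kappa Z,\Psi)]=\frac{\kappa^2-1}2,\qquad|\Psi'|\lesssim1,\qquad|\Psi''|\lesssim\rho^{-1}.$$

Take $U=\kappa\lambda\,(\kappa Z,e_\lambda\Psi)$. Then

$$|U''|\lesssim\kappa,\qquad|U'|^2+|U||U''|\lesssim\kappa^2\lambda^2,$$

and $Q[U]$ is constant outside end layers of width $O(\lambda)$.

We next choose the tangent planes so that $\Gamma$ is almost geodesic. Identify $\mathbb C$ with $\mathbb R^2$. For $|s|\le1/2$,

$$\det(\Psi,\Psi'')=(\rho^2\vartheta')'=\frac{1-3s^2}{\sqrt2}+O(\kappa^2)\gtrsim1.$$

On this interval, solve

$$N\cdot\Psi=-\kappa Z,\qquad N\cdot\Psi''=-\kappa Z'',$$

and extend $N$ by zero. The result is smooth and odd, with $|N|+|N'|\lesssim\kappa$. It gives $H\cdot U=H\cdot U''=0$ everywhere.

The remaining factor $H\cdot U'$ is $O(\kappa^2\lambda)$. It is supported in $|s|\le1/2$, where $|U'|+|U''|\lesssim\kappa\lambda$. Hence $K\lesssim\kappa^4\lambda^3$ by (22). Since $z'(0)=\kappa^2\lambda$, Eqs. (18) and (23) give

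$$G\asymp\kappa^2\lambda,\qquad E\lesssim\kappa^4\lambda^5+\kappa^8\lambda^8+\kappa^8\lambda^6\lesssim\kappa^4\lambda^5.$$

If $e_\lambda$ is replaced by the fixed cutoff $e_{1/8}$, every derivative of $F$ is bounded uniformly in $\lambda$. The same calculation gives $G\asymp\kappa^2\lambda$ and $E\lesssim\kappa^4\lambda^4$. This proves Corollary 3.

**A corrugated plane curve: exponent $1$.** Take the even function

$$U=\kappa\chi_2\,\{\lambda+\lambda^4\cos(s/\lambda^2)\}.$$

Here $|U''|\lesssim\kappa$ and $U'=\kappa\lambda\chi_2'+O(\kappa\lambda^2)$, so $G\asymp\kappa^2\lambda^2$. For $|s|\le1/2$, the speed (20) equals

$$2+2\kappa^2\lambda\cos(s/\lambda^2)+O(\kappa^2\lambda^2).$$

Its variance gives $E\gtrsim\kappa^4\lambda^2$.

**Conclusion for point masses.** Two point masses have only one coupling, and Lemma 7 gives coincident midpoints. Each transport is therefore common, with $B=\mathcal G=G$ and $\mathcal X=E$. In the five families, choose $\beta=\lambda^2,\lambda^3,\lambda^4,\lambda,\lambda^2$, respectively. Theorem 1 supplies the matching reverse bounds on $E$.

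### C.3 Smooth densities

Fix one of the examples. Extend $\gamma$ backward by distance $d$ to a point $o$. On a small closed ball about $x_0$, let $T$ move points radially away from $o$ by distance $d$. By (R5), both $T$ and its midpoint map are local diffeomorphisms.

Choose smooth densities $\mu_0^j$ whose support is this ball and which converge weakly to $\delta_{x_0}$. Put $\mu_1^j=T_\#\mu_0^j$. Since $d_{\mathcal M}(o,\cdot)$ is $1$-Lipschitz, every coupling of these laws has mean distance at least $d$. Hence $T$ is intrinsically optimal and $W_{\mathcal M}=d$. The set $\Sigma$ is a fixed neighborhood of $\gamma_{1/2}$, and $w$ is independent of $j$.

For a small enough ball, all couplings are short. Any sequence of ambient optimal couplings converges weakly to $\delta_{(x_0,x_1)}$. By identification, $\Lambda^2$, $\mathcal G^2$, $B^2$ and $\mathcal A_{\rm proj}$ are integrals of fixed bounded functions that are continuous at $(x_0,x_1)$. They converge to their point-mass values. Taking $j$ large completes Theorem 2. ∎

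## D Proof for long chords

**The lower bound.** Put $V(t)=\|\mathbb E[\dot p_t\mid p_t]\|_{L^2(\zeta)}$. The projected laws and their bounded conditional velocity solve the continuity equation. By the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1), these laws are the time marginals of a random integral curve of that velocity. The curve lies in $\mathcal M$, so Minkowski's inequality gives $\int_0^1V\ge W_{\mathcal M}$. Hence

$$\mathcal X\ge\int_0^1(V-W_{\mathcal M})^2dt.$$

Let $\eta=1-W_E/W_{\mathcal M}$, which we may assume positive, and put $t_0=(\tau/\ell)\sqrt{\eta/2}$. For $t\le\min\{t_0,1\}$, Jensen's inequality and Lemma 5 give

$$V(t)\le\frac{W_E}{1-\eta/2}\le(1-\eta/2)W_{\mathcal M}.$$

Since $\int_0^1V\ge W_{\mathcal M}$, necessarily $t_0<1$. Thus $\mathcal X\ge t_0\eta^2W_{\mathcal M}^2/4$, which is (6).

**The helix.** Fix $R\in(\theta^2,1)$, and put $U(s)=R\chi(s)e^{i\theta s/R}$. The even cutoff $0\le\chi\le1$ is supported in $[-\ell/2,\ell/2]$. It equals one except on two end intervals, whose width and profile depend only on $\theta$.

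For sufficiently wide end intervals, $|U''|\le1$, so the graph has reach at least one. Since $U\cdot U'=R^2\chi\chi'$, we can also ensure

$$(s+U\cdot U')'\ge1/2,\qquad|(-U\cdot U',U)|<1.$$

The axis segment therefore lies in the reach tube and projects onto the graph as in Lemma 7. Close the curve far away as in Appendix C.1. Symmetry gives $p_{1/2}=\gamma_{1/2}$.

The projected speed equals $\ell\sqrt{1+\theta^2}$ outside a time set of measure $O_\theta(1/\ell)$. On that set it is $O_\theta(\ell)$. Hence

$$W_{\mathcal M}=\ell\sqrt{1+\theta^2}+O_\theta(1),$$

and the speed variance is $\mathcal X=O_\theta(\ell)$. Finally, $W_E=\ell$ and $B=W_{\mathcal M}-\ell/\sqrt{1+\theta^2}$. These give the remaining assertions of Theorem 4. ∎
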